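\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\dvg{{\rm div}\,}
\def\Uad{\mathsf U_{\rm ad}}
\def\Q{\mathsf Q}
\def\NT{|\!|\!|}
\def\maj{\overline M}
\def\costup{\overline J}
\def\costlow{\underline J}
\def\Ho{H_0^1(\Omega)}
\def\Hdiv{H({\rm div},\Omega)}

\title{Estimates without a gap for worst-case control of scalar elliptic
equations with energy norm tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, worst-case optimal control of a scalar reaction--diffusion
equation is studied. The diffusion matrix, the reaction coefficient, and the
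source are known only to lie, at each point, in a given compact set. These sets
are uniformly bounded and elliptic, but need not be small or convex. The controls
and the target are bounded, and in each scenario the state is measured in the
energy norm of that scenario. The worst-case cost is shown to be the infimum of
an explicit functional majorant, whose flux depends on one additional real
variable. This turns the min--max problem into a convex minimization in which no
state equation appears. For a fixed convex polytope, polytopal uncertainty sets,
Lipschitz data, and constant control bounds, a Raviart--Thomas discretization has
the error $O(h^{1/2})$. It gives an $\varepsilon$-optimal control with work
polynomial in $1/\varepsilon$, the data bounds, and the number of vertices of the
uncertainty sets. If the energy norm is frozen at the nominal coefficient, or
replaced by the $L^2$-norm, the same task is NP-hard already on the unit square.
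\end{abstract}

\section{Introduction}
\label{se:int}

This paper concerns control problems in which the data of the state equation are
incompletely known and the control has to minimize the cost of the worst case.
For known data, Mali \cite{Mali2014} derived two-sided estimates without a gap
for cost functionals that measure the state in the energy norm. Here, it is shown
that for scalar equations this choice of norm has a much stronger consequence.
The worst case over all pointwise admissible coefficients is the value of an
explicit convex problem (Theorem \ref{th:main}). For Lipschitz data it can be
approximated, and minimized over the controls, with polynomial work (Theorem
\ref{th:poly}). For the $L^2$-norm and for the nominal energy norm this is
impossible unless ${\rm P}={\rm NP}$ (Theorem \ref{th:hard}).

The difficulty is that the cost is a convex function of the coefficients, and it
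has to be maximized over an infinite dimensional set. The general theory of such
problems is found in the monograph \cite{Hlavacek2004}. Computational methods
usually expand the cost to the first or second order in the uncertain data
\cite{AllaireDapogny2014,Babuska2005,Kolvenbach2018}, which requires the
uncertainty to be small. Functional estimates for uncertain data are derived in
\cite{MaliRepin2008} and \cite[Ch.~5]{MaliBook2014}. They are guaranteed, but in
general they have a gap. Exact results are known in special cases. The extremal
compliance of a two-phase conductor is obtained by convexification (see, e.g.,
\cite{Goodman1986}), and finitely many uncertain source intensities are treated
by supermodularity in \cite{Mukherjee2026}. The results below allow the diffusion
matrix, the reaction coefficient, and the source to be uncertain at the same
time, with any pointwise coupling between them and with no smallness condition.

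In section \ref{se:mod}, the problem is defined. In section \ref{se:est}, the
worst-case cost is written as a nonconvex variational problem for one scalar
function, and the estimates are derived. The new majorant is a calibration of
that problem in the sense of \cite{Alberti2003}. The exactness of calibrations
for scalar problems, and its proof by slicing along level sets, are known under
various assumptions \cite{Bouchitte2018,Korda2022,Pock2010}. The related duality
with measures is studied in \cite{Fantuzzi2022}. These ideas are used here
through Lemma \ref{le:slice}, which admits measurable data and also measures
that satisfy the compatibility condition only approximately.

The latter property gives the convergence rate in Sect.~\ref{se:alg}. (For
related rates in total variation minimization, see \cite{Chambolle2020}.)
Hardness for the other norms is proved in Sect.~\ref{se:hard}. Algebraic systems
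with interval coefficients are known to be NP-hard \cite{Rohn1995}. Here, the
hard problem, a planar spin glass in a field \cite{Barahona1982}, has to be
realized by a differential equation in which the coefficient varies freely from
point to point.

\section{Elliptic optimal control problem with uncertain data}
\label{se:mod}

\subsection{Definitions}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. The inner product and the
norm of $L^2$ are $(\cdot,\cdot)$ and $\|\cdot\|$. For a symmetric positive
definite matrix $A$, let $|z|^2_{A^{-1}}:=A^{-1}z\cdot z$.

For $x\in\Omega$, let $K(x)$ be a non-empty compact set of triples $(A,\rho,f)$,
where $A$ is a symmetric $d\times d$ matrix and $\rho,f\in\R$. The set-valued map
$K$ is measurable, and there are positive constants $\underline c,\overline c$
such that
\begin{equation}\label{eq:bounds}
\underline c\,{\rm Id}\le A\le\overline c\,{\rm Id},\quad
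0\le\rho\le\overline c,\quad |f|\le\overline c,
\qquad\forall\,(A,\rho,f)\in K(x),\ x\in\Omega .
\end{equation}
A \emph{scenario} is a measurable function $D=(A,\rho,f)$ with $D(x)\in K(x)$
a.e. The set of all scenarios is $\mathcal D$. Each scenario generates a bilinear
form and an energy norm on $\Ho$,
\[
a_D(q,z):=\int_\Omega(A\nabla q\cdot\nabla z+\rho qz)\,dx,
\qquad \NT q\NT_D^2:=a_D(q,q).
\]
Pointwise maxima of Carath\'eodory integrands are measurable and admit measurable
maximizers \cite[Th.~14.37]{RockafellarWets1998}. This is used below without
further comment.

\subsection{Optimal control problem}

Let $\Uad\subset L^2(\Omega)$ be non-empty, convex, closed, and bounded in
$L^\infty(\Omega)$. For $v\in\Uad$ and $D\in\mathcal D$, the state
$y_D(v)\in\Ho$ solves
\begin{equation}\label{eq:state}
a_D(y_D(v),q)=(f+v,q),\quad\forall q\in\Ho .
\end{equation}
Let $y^d\in\Ho\cap L^\infty(\Omega)$, $u^d\in L^2(\Omega)$, and $\alpha\ge0$. The
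worst-case cost is
\begin{equation}\label{eq:cost}
J(v):=\Psi(v)+\alpha\|v-u^d\|^2,\qquad
\Psi(v):=\sup_{D\in\mathcal D}\NT y_D(v)-y^d\NT_D^2 .
\end{equation}
An optimal control $u$ is a minimizer of $J$ over $\Uad$. It exists, since $J$ is
convex and lower semi-continuous and $\Uad$ is weakly compact. If every $K(x)$ is
a single point and $\rho=0$, the problem is of the type studied in
\cite{Mali2014}.

Throughout the paper, $M>0$ is a number satisfying
\begin{equation}\label{eq:M}
\|y_D(v)-y^d\|_{L^\infty}\le M,\quad\forall D\in\mathcal D,\ v\in\Uad .
\end{equation}
An explicit value follows from the estimate
$\|y_D(v)\|_{L^\infty}\le R_\Omega^2\|f+v\|_{L^\infty}/(2d\underline c)$, where
$R_\Omega$ is the radius of a ball of volume $|\Omega|$ (see \cite{Talenti1976}).

\begin{Remark}
If $\Uad=\{0\}$ and $y^d$ is a numerical approximation, then $\Psi(0)$ is its
largest squared energy error over all admissible data. Thus, the results below
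are also a posteriori error estimates for an equation with uncertain data.
\end{Remark}

\section{Estimates}
\label{se:est}

\subsection{Estimates for the state equation}

For $t\in\R$ and $e\in\R^d$, define
\begin{equation}\label{eq:F}
F_v(x,t,e):=\max_{(A,\rho,f)\in K(x)}
\big\{2t(f+v-\rho y^d)-\rho t^2-Ae\cdot(e+2\nabla y^d)\big\}.
\end{equation}
A Carath\'eodory integrand $F$ on a bounded Lipschitz domain $\omega$ is called
\emph{admissible} if there are $C_0>0$ and $0\le b\in L^2(\omega)$ such that
\begin{equation}\label{eq:adm}
\begin{gathered}
|F(x,t,e)-F(x,t',e)|\le C_0(1+|t|+|t'|)\,|t-t'|,\\
-b(x)^2-C_0|e|^2\le F(x,0,e)\le b(x)^2-C_0^{-1}|e|^2 .
\end{gathered}
\end{equation}
By (\ref{eq:bounds}), $F_v$ is admissible. The concave envelope of $F$ w.r.t.\
$e$ is denoted by $\hat F$. It satisfies (\ref{eq:adm}) with the same constants.
Let
\[
\Sigma(F,\omega):=\sup_{w\in H_0^1(\omega)}\int_\omega F(x,w,\nabla w)\,dx .
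\]

\begin{Proposition}\label{pr:var}
For every admissible $F$, $\Sigma(F,\omega)=\Sigma(\hat F,\omega)$. Moreover,
\begin{equation}\label{eq:var}
\Psi(v)=\Sigma(F_v,\Omega),\quad\forall v\in\Uad .
\end{equation}
\end{Proposition}
\begin{proof}
The scalar relaxation theorem (see \cite[Chap.~X]{EkelandTemam1976} or
\cite[Chap.~9]{Dacorogna2008}) states the following. Let $W(x,e)$ be a
Carath\'eodory integrand with $C^{-1}|e|^2-b_1\le W\le C|e|^2+b_1$, where
$b_1\in L^1(\omega)$, and let $W^{**}$ be its convex envelope in $e$. Then every
$\zeta\in H_0^1(\omega)$ is the weak limit of some $w_j\in H_0^1(\omega)$ with
$\int_\omega W(x,\nabla w_j)\to\int_\omega W^{**}(x,\nabla\zeta)$. Apply it to
$W(x,e)=-F(x,\zeta(x),e)$. Since $w_j\to\zeta$ in $L^2(\omega)$, the first line
of (\ref{eq:adm}) gives
$\int_\omega F(x,w_j,\nabla w_j)\to\int_\omega\hat F(x,\zeta,\nabla\zeta)$. This
and $F\le\hat F$ prove the first claim.

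By (\ref{eq:state}), for each scenario
\[
\NT y_D(v)-y^d\NT_D^2
=\max_{w\in\Ho}\big\{2(f+v,w)-2a_D(y^d,w)-a_D(w,w)\big\},
\]
and the maximizer is $w=y_D(v)-y^d$. This is the Mikhlin identity used in
\cite{Mali2014}. The suprema over $D$ and $w$ can be interchanged, and for a fixed
$w$ the supremum over $D$ is taken pointwise. This yields (\ref{eq:var}).
\end{proof}

The functional in (\ref{eq:var}) is in general concave neither in $\nabla w$ nor
in $w$. To bound it from above, the flux is allowed to depend on the value $t$ of
$w$. Let $\Q$ be the space of finite sums
\[
\tau(x,t)=\sum_k p_k(t)\,\tau_k(x),\qquad\tau_k\in\Hdiv,
\]
where the $p_k$ are polynomials. Define the majorant
\begin{multline}\label{eq:maj}
\maj^2(v,\tau):=\int_\Omega\ \max_{|t|\le M,\ (A,\rho,f)\in K(x)}
\Big\{|\tau(x,t)-A\nabla y^d|_{A^{-1}}^2\\
+2\int_0^t\big(\dvg\tau(x,s)+f+v-\rho\,(y^d+s)\big)\,ds\Big\}\,dx ,
\end{multline}
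where the divergence is taken w.r.t.\ $x$. The maximization in (\ref{eq:maj}) is
finite dimensional.

The next lemma is the main tool. Its function $m(x,\cdot)$ plays the role of the
distribution of a random value $w(x)$, and $g(x,s)$ that of the mean of
$\nabla w(x)$ given $w(x)=s$. The number $\eta$ measures their incompatibility.

\begin{Lemma}\label{le:slice}
Let $F$ be admissible on $\omega$, $0<r\le1$, and $I:=[-M-1,M+1]$. Let $m$ and $g$
be measurable on $\omega\times I$, where $m(x,\cdot)$ is a probability density on
$I$ and $g$ has values in $\R^d$. Let $m_0$ be a probability density supported in
$[-r,r]$. Set
\[
P(x,s):=\int_s^{M+1}m(x,s')\,ds',\qquad P_0(s):=\int_s^{M+1}m_0(s')\,ds' .
\]
Assume that $P-P_0\in L^2(I;H_0^1(\omega))$ and that
\[
\Gamma^2:=\int_\omega\int_I|g|^2m\,ds\,dx,\qquad
\eta^2:=\int_\omega\int_I\frac{|\nabla_xP-mg|^2}{m+r}\,ds\,dx
\]
are finite. Then,
\[
\int_\omega\int_I\hat F(x,s,g)\,m\,ds\,dx
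\le\Sigma(F,\omega)+C\big(r+\eta(1+\Gamma+\eta)\big),
\]
where $C$ is bounded by a polynomial in $C_0$, $\|b\|$, $M$, and $|\omega|$.
\end{Lemma}
\begin{proof}
Let $n:=\lceil1/r\rceil$, so that $1\le nr\le2$. For $k=1,\dots,n$, define
\[
B_k(x):=\big\{s\in I\mid\tfrac{k-1}n<P(x,s)<\tfrac kn\big\},\qquad
\chi_k(p):=\min\{1,\max\{0,np-k+1\}\}.
\]
The sets $B_k(x)$ are disjoint intervals and $\int_{B_k(x)}m\,ds=1/n$. Let
\[
\zeta_k:=\int_I\big(\chi_k(P(\cdot,s))-\chi_k(P_0(s))\big)\,ds,\qquad
g_k:=n\int_{B_k}g\,m\,ds .
\]
By the chain rule, $\zeta_k\in H_0^1(\omega)$ and
$\nabla\zeta_k=n\int_{B_k}\nabla_xP\,ds$. The Cauchy--Schwarz inequality gives
\[
|\nabla\zeta_k-g_k|^2\le n^2\Big(\frac1n+r|I|\Big)
\int_{B_k}\frac{|\nabla_xP-mg|^2}{m+r}\,ds .
\]
Together with Jensen's inequality for $g_k$, this leads to
\begin{equation}\label{eq:slice1}
\frac1n\sum_k\|\nabla\zeta_k-g_k\|^2\le(1+2|I|)\,\eta^2,\qquad
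\frac1n\sum_k\|g_k\|^2\le\Gamma^2 .
\end{equation}

The function $\chi_k(P(x,\cdot))$ equals one to the left of $B_k(x)$ and zero to
the right of it. Thus, $-M-1+\int_I\chi_k(P)\,ds$ lies in the closure of $B_k(x)$.
The same expression with $P_0$ lies in $[-r,r]$. Hence $|\zeta_k|\le M+2$ and
$|s-\zeta_k(x)|\le|B_k(x)|+r$ for $s\in B_k(x)$. By (\ref{eq:adm}) and the
concavity of $\hat F$ in $e$,
\[
\int_{B_k}\hat F(x,s,g)\,m\,ds
\le\frac1n\Big(\hat F(x,\zeta_k,g_k)+C(|B_k|+r)\Big).
\]
Since $\sum_k|B_k|\le|I|$, summation yields
\begin{equation}\label{eq:slice2}
\int_\omega\int_I\hat F(x,s,g)\,m\,ds\,dx
\le\frac1n\sum_k\int_\omega\hat F(x,\zeta_k,g_k)\,dx+Cr .
\end{equation}
Concavity and quadratic growth imply, for $|t|\le M+2$,
\[
|\hat F(x,t,e)-\hat F(x,t,e')|\le C(1+b+|e|+|e'|)\,|e-e'| .
\]
By (\ref{eq:slice1}), replacing $g_k$ by $\nabla\zeta_k$ in (\ref{eq:slice2})
causes an error of at most $C\eta(1+\Gamma+\eta)$. Finally,
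$\int_\omega\hat F(x,\zeta_k,\nabla\zeta_k)\le\Sigma(F,\omega)$ by Proposition
\ref{pr:var}.
\end{proof}

\begin{Theorem}\label{th:main}
For any $v\in\Uad$,
\begin{equation}\label{eq:main}
\sup_{D\in\mathcal D}\NT y_D(v)-y^d\NT_D^2=\inf_{\tau\in\Q}\maj^2(v,\tau).
\end{equation}
\end{Theorem}
\begin{proof}
For $\tau\in\Q$, let
\[
L_\tau(x,t,e):=\tau(x,t)\cdot e+\int_0^t\dvg\tau(x,s)\,ds .
\]
If $w\in\Ho\cap L^\infty(\Omega)$, then $\int_0^wp_k\,ds\in\Ho$, and integration
by parts gives
\begin{equation}\label{eq:null}
\int_\Omega L_\tau(x,w,\nabla w)\,dx=0 .
\end{equation}
Since $\max_e\{2z\cdot e-Ae\cdot e\}=|z|^2_{A^{-1}}$,
\begin{equation}\label{eq:majF}
\maj^2(v,\tau)=\int_\Omega\ \max_{|t|\le M,\ e\in\R^d}(F_v+2L_\tau)(x,t,e)\,dx .
\end{equation}
For $w=y_D(v)-y^d$ one has $\NT w\NT_D^2\le\int_\Omega F_v(x,w,\nabla w)$. Thus,
(\ref{eq:M}), (\ref{eq:null}), and (\ref{eq:majF}) show that
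$\Psi(v)\le\Psi^*:=\inf_\tau\maj^2(v,\tau)$.

To prove the opposite inequality, let $\mathcal Y$ be the convex set of Young
measures $\nu=(\nu_x)_{x\in\Omega}$ on $[-M,M]\times\R^d$ with
$\int_\Omega\langle\nu_x,|e|^2\rangle\,dx<\infty$, and let
\[
\ell_\tau(\nu):=\int_\Omega\langle\nu_x,F_v+2L_\tau\rangle\,dx .
\]
A measurable maximizer in (\ref{eq:majF}) has $e\in L^2(\Omega,\R^d)$, so that
$\sup_{\mathcal Y}\ell_\tau=\maj^2(v,\tau)\ge\Psi^*$. The integrand
$F_v+2L_\tau$ is Carath\'eodory, and it is bounded from above by $b_\tau-c|e|^2$
with $b_\tau\in L^1(\Omega)$ and $c>0$. Tight sets of Young measures are
relatively narrowly compact, and integrals of non-negative Carath\'eodory
integrands are narrowly lower semi-continuous \cite{Valadier1990}. Therefore, the
sets
\[
\mathcal Y_{\tau,\varepsilon}:=
\{\nu\in\mathcal Y\mid\ell_\tau(\nu)\ge\Psi^*-\varepsilon\},
\qquad\tau\in\Q,\ \varepsilon>0,
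\]
are compact.

These sets have the finite intersection property. Otherwise, for some
$\tau^1,\dots,\tau^n$ and $\varepsilon>0$, the convex set
$\{(\ell_{\tau^j}(\nu))_{j=1}^n\mid\nu\in\mathcal Y\}$ does not meet
$(\Psi^*-\varepsilon,\infty)^n$. Separation in $\R^n$ then gives a convex
combination $\tau$ of the $\tau^j$ with
$\sup_{\mathcal Y}\ell_\tau\le\Psi^*-\varepsilon$, which is a contradiction.
Hence, there is $\nu\in\mathcal Y$ with $\ell_\tau(\nu)\ge\Psi^*$ for all
$\tau\in\Q$. Since $\Q$ is a linear space,
\begin{equation}\label{eq:nu}
\int_\Omega\langle\nu_x,F_v\rangle\,dx\ge\Psi^*,\qquad
\int_\Omega\langle\nu_x,L_\tau\rangle\,dx=0,\quad\forall\tau\in\Q .
\end{equation}

Take $\tau=p'(t)\sigma(x)$, where $p$ is a polynomial with $p(0)=0$ and
$\sigma\in\Hdiv$ is arbitrary. The gradient on $\Ho$ is the adjoint of $-{\rm div}$
on $\Hdiv$. Thus, (\ref{eq:nu}) implies
\begin{equation}\label{eq:mom}
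\langle\nu_x,p(t)\rangle\in\Ho,\qquad
\nabla\langle\nu_x,p(t)\rangle=\langle\nu_x,p'(t)e\rangle .
\end{equation}
By density, (\ref{eq:mom}) holds for all $p\in C^1[-M,M]$ with $p(0)=0$. Let $m_0$
be a smooth probability density supported in $[-r,r]$, and define $m$ and $g$ by
\[
m(x,s):=\langle\nu_x,m_0(s-t)\rangle,\qquad
(mg)(x,s):=\langle\nu_x,m_0(s-t)\,e\rangle,
\]
with $g=0$ where $m=0$. Then $P(x,s)-P_0(s)=\langle\nu_x,p\rangle$ for
$p(t)=\int_0^tm_0(s-t')\,dt'$. By (\ref{eq:mom}), Lemma \ref{le:slice} applies
with $\eta=0$. Jensen's inequality, (\ref{eq:adm}), and (\ref{eq:var}) give
\[
\Psi^*\le\int_\Omega\langle\nu_x,F_v\rangle\,dx
\le\int_\Omega\int_I\hat F_v(x,s,g)\,m\,ds\,dx+Cr\le\Psi(v)+Cr .
\]
Letting $r\to0$ completes the proof.
\end{proof}

If only the diffusion matrix is uncertain, the additional variable is not needed.
One equilibrated flux then certifies all scenarios without any loss.

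\begin{Theorem}\label{th:single}
Let $K(x)=K_A(x)\times\{0\}\times\{f(x)\}$. Then, for any $v\in\Uad$,
\[
\Psi(v)=\min_{\substack{\tau\in\Hdiv\\ \dvg\tau+f+v=0}}\
\int_\Omega\max_{A\in K_A(x)}|\tau-A\nabla y^d|^2_{A^{-1}}\,dx .
\]
\end{Theorem}
\begin{proof}
The functional $E(z):=-\int_\Omega\hat F_v(x,0,z)\,dx$ is convex and continuous on
$L^2(\Omega,\R^d)$. By Proposition \ref{pr:var},
$\Psi(v)=\sup_w\{2(f+v,w)-E(\nabla w)\}$. By Fenchel duality
\cite[Chap.~III, Th.~4.1]{EkelandTemam1976}, this is the minimum of $E^*(2\tau)$
over all $\tau$ with $\dvg\tau+f+v=0$. The conjugate is computed pointwise, and it
does not change if $\hat F_v$ is replaced by $F_v$. It remains to note that
\[
\max_e\{2\tau\cdot e+F_v(x,0,e)\}
=\max_{A\in K_A(x)}|\tau-A\nabla y^d|^2_{A^{-1}} .\qedhere
\]
\end{proof}

\subsection{Estimates for the cost functional}

Let $\mathbf w$ denote a finite family of functions $w_k\in\Ho$ with weights
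$\theta_k\ge0$, $\sum_k\theta_k=1$, and let $\bar w:=\sum_k\theta_kw_k$. Define
\begin{align*}
\costup(v,\tau)&:=\maj^2(v,\tau)+\alpha\|v-u^d\|^2,\\
\costlow(v,\mathbf w)&:=\sum_k\theta_k\int_\Omega\hat F_v(x,w_k,\nabla w_k)\,dx
+\alpha\|v-u^d\|^2 .
\end{align*}
As a function of $v$, $\costlow$ equals $2(v,\bar w)+\alpha\|v-u^d\|^2$ plus a
constant. Let $\hat v(\mathbf w)$ be a minimizer of it over $\Uad$. If $\alpha>0$,
then
\[
\hat v(\mathbf w)=\Pi_{\rm ad}\big(u^d-\tfrac1\alpha\bar w\big),
\]
where $\Pi_{\rm ad}$ is the projection onto $\Uad$. For known data and a single
function $w=q-y^d$, these are the lower bound and the projection formula of
\cite{Mali2014}.

\begin{Theorem}\label{th:cost}
The functional $\costup$ is convex on $\Uad\times\Q$. For any $v\in\Uad$,
\begin{equation}\label{eq:Jv}
\sup_{\mathbf w}\costlow(v,\mathbf w)=J(v)=\inf_{\tau\in\Q}\costup(v,\tau),
\end{equation}
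and
\begin{equation}\label{eq:Ju}
\sup_{\mathbf w}\costlow(\hat v(\mathbf w),\mathbf w)=J(u)
=\inf_{v\in\Uad,\ \tau\in\Q}\costup(v,\tau).
\end{equation}
\end{Theorem}
\begin{proof}
The expression in braces in (\ref{eq:maj}) is convex in $(v,\tau)$. Relation
(\ref{eq:Jv}) and the second equality in (\ref{eq:Ju}) follow from Proposition
\ref{pr:var} and Theorem \ref{th:main}. Regard $\mathbf w$ as a finitely supported
probability measure on $\Ho$. Then $\costlow$ is affine in $\mathbf w$. It is
convex and weakly lower semi-continuous in $v$ on the weakly compact set $\Uad$.
By the minimax theorem \cite{Fan1953}, $\min_v$ and $\sup_{\mathbf w}$ can be
interchanged, which is the first equality in (\ref{eq:Ju}).
\end{proof}

\begin{Remark}
Theorem \ref{th:main} concerns a fixed control, so the control may also act on the
coefficients. Let $K(x)$ consist of finitely many triples that depend affinely on
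$v(x)$ and satisfy (\ref{eq:bounds}) for all $v\in\Uad$. Then (\ref{eq:Jv})
remains true. Moreover, $\costup$ remains convex, since
$(\tau,A)\mapsto A^{-1}\tau\cdot\tau$ is convex. For $y^d=0$, this includes
worst-case compliance design with uncertain material and load.
\end{Remark}

\subsection{Estimates for an error quantity}

As in \cite{Mali2014}, the error of a control is measured by
${\rm err}^2(v):=J(v)-J(u)$.

\begin{Theorem}\label{th:err}
For any $v\in\Uad$, $\alpha\|v-u\|^2\le{\rm err}^2(v)$ and
\[
\sup_{\mathbf w,\,v_2\in\Uad,\,\tau\in\Q}
\big\{\costlow(v,\mathbf w)-\costup(v_2,\tau)\big\}
={\rm err}^2(v)=
\inf_{\mathbf w,\,\tau\in\Q}
\big\{\costup(v,\tau)-\costlow(\hat v(\mathbf w),\mathbf w)\big\}.
\]
\end{Theorem}
\begin{proof}
The equalities follow from (\ref{eq:Jv}) and (\ref{eq:Ju}). Since $\Psi$ is
convex,
\[
J(u)\le J(u+s(v-u))\le J(u)+s\,{\rm err}^2(v)-\alpha s(1-s)\|v-u\|^2,
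\quad0<s<1 .
\]
Dividing by $s$ and letting $s\to0$ gives the inequality.
\end{proof}

\section{Examples, algorithms and complexity}
\label{se:examples}

\subsection{Examples}

Identity (\ref{eq:null}) also holds if the $p_k$ are step functions, since
$\nabla w=0$ a.e.\ on each level set of $w$. Such fluxes therefore give upper
bounds as well.

\begin{Example}
Let $A=a\,{\rm Id}$ with $a_-(x)\le a\le a_+(x)$, let $\rho=0$, and let $f$ be
known. The function $a\mapsto|\tau-a\nabla y^d|^2/a$ is convex. By Theorem
\ref{th:single}, the worst-case control problem is equivalent to minimizing
\[
\int_\Omega\max\Big\{\frac{|\tau-a_-\nabla y^d|^2}{a_-},
\frac{|\tau-a_+\nabla y^d|^2}{a_+}\Big\}\,dx+\alpha\|v-u^d\|^2
\]
over $v\in\Uad$ and $\tau\in\Hdiv$ with $\dvg\tau+f+v=0$. This holds for any
contrast $a_+/a_-$.
\end{Example}

\begin{Example}
For an uncertain source the additional variable is needed. Let $A={\rm Id}$,
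$\rho=0$, $y^d=0$, $v=0$, and $|f|\le\mathbf 1_\omega$, where
$\omega\subset\Omega$. Let $y^+$ be the state for $f=\mathbf 1_\omega$. The flux
$\tau(x,t)={\rm sign}(t)\nabla y^+(x)$ gives $\maj^2=\|\nabla y^+\|^2$, so this is
the value of $\Psi$. By the Sobolev inequality it is $o(|\omega|)$ as
$|\omega|\to0$. On the other hand, the classical majorant with the Friedrichs
constant $c_\Omega$ satisfies
\[
\sup_{|f|\le\mathbf 1_\omega}\Big\{(1+\beta)\|\tau\|^2
+\frac{1+\beta}\beta c_\Omega^2\|\dvg\tau+f\|^2\Big\}\ge c_\Omega^2|\omega|
\]
for all $\tau\in\Hdiv$ and $\beta>0$. It can therefore overestimate $\Psi$ by an
arbitrarily large factor.
\end{Example}

\subsection{Algorithms}
\label{se:alg}

In this section, the following is assumed for some $S\ge2$.
\begin{itemize}
\item[(L)] $\Omega$ is a convex polytope. The set $K(x)$ is the convex hull of
$D_j(x)=(A_j,\rho_j,f_j)(x)$, $j=1,\dots,N$. The functions $D_j$, $y^d$,
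$\nabla y^d$, and $u^d$ are bounded by $S$ and Lipschitz with constant $S$.
Moreover, $\underline c\ge1/S$, $\alpha\le S$, and
$\Uad=\{v\mid\psi_-\le v\le\psi_+\}$ with constants $\psi_\pm\in[-S,S]$.
\end{itemize}
For example, independent intervals for a scalar diffusion coefficient, $\rho$, and
$f$ correspond to $N=8$. Let $\mathcal T_h$ be a shape regular simplicial mesh
with diameters at most $h\le1$. Below, $C$ denotes constants bounded by a
polynomial in $S$. The polynomial depends only on $\Omega$ and the shape
regularity. By the estimate after (\ref{eq:M}), $M$ can be chosen as an integer of
this size.

Divide $[-M,M]$ into equal intervals $I_l$ of length between $h/2$ and $h$, so that
$0$ is a node. Let $\Q^h$ consist of the fluxes with $\tau(x,t)=\tau_l(x)$ for
$t\in I_l$, where each $\tau_l$ is a lowest order Raviart--Thomas field. Let
$\Uad^h$ be the set of piecewise constant admissible controls.

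An index $i$ stands for an element $T_i$, an interval $I_{l_i}$, a vertex
$z_i=(x_i,t_i)$ of the prism $T_i\times I_{l_i}$, and a number $j=j_i\le N$.
Define
\begin{multline*}
G_i(v,\tau):=|\tau_{l_i}(x_i)-A_j\nabla y^d|^2_{A_j^{-1}}
+2\int_0^{t_i}\dvg\tau(\cdot,s)|_{T_i}\,ds\\
+2t_i(f_j+v|_{T_i}-\rho_jy^d)-\rho_jt_i^2 ,
\end{multline*}
where $D_j$, $y^d$, and $\nabla y^d$ are evaluated at the barycenter $x_{T_i}$.
The discrete functional is
\[
J_h(v,\tau):=\sum_{T\in\mathcal T_h}|T|\Big(\max_{i:\,T_i=T}G_i(v,\tau)
+\alpha\big|v|_T-u^d(x_T)\big|^2\Big).
\]
Minimizing it over $\Uad^h\times\Q^h$ is a convex program with finitely many
quadratic constraints.

\begin{Theorem}\label{th:rate}
Assume (L). For any $v\in\Uad^h$,
\begin{equation}\label{eq:rate}
J(v)-Ch\le\min_{\tau\in\Q^h}J_h(v,\tau)\le J(v)+Ch^{1/2}.
\end{equation}
Moreover, $\min_{\Uad^h\times\Q^h}J_h\le J(u)+Ch^{1/2}$.
\end{Theorem}
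\begin{proof}
The control costs in $J_h$ and $J$ differ by at most $Ch$. Thus, for
(\ref{eq:rate}) it suffices to compare $\Psi(v)$ with
\[
V:=\min_{\tau\in\Q^h}\sum_T|T|\max_{i:\,T_i=T}G_i(v,\tau).
\]
The minimum exists by coercivity, and $V\ge0$ since $t=0$ is a node. Write
$F_v=F_0+2tv$, where $F_0$ is (\ref{eq:F}) with $v=0$. Extend $F_0$ to $x\in\R^d$
through the nearest point of $\overline\Omega$, and extend $v$ by zero. Then
$F_0(x,0,0)=0$ and
\begin{equation}\label{eq:lipx}
|F_0(x,t,e)-F_0(x',t,e)|\le C|x-x'|(1+t^2+|e|^2).
\end{equation}

\emph{Step 1: the first inequality.} Let $w=y_D(v)-y^d$, so that $|w|\le M$ and
$\|w\|_{H^1}\le C$. By (\ref{eq:null}) and (\ref{eq:lipx}), for any $\tau\in\Q^h$,
\[
\NT w\NT_D^2\le\sum_T\int_T
\big(F_v(x_T,w,\nabla w)+2L_\tau(x,w,\nabla w)\big)\,dx+Ch .
\]
Fix $j$ and a prism, and maximize the integrand over $e=\nabla w$. The result is
the sum of a convex function of $x$ and a parabola in $t$ with leading coefficient
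$-\rho_j$. It exceeds its largest value at the vertices by at most $\rho_jh^2/4$.
The values at the vertices are the numbers $G_i$. Hence $\Psi(v)\le V+Ch$.

\emph{Step 2: the discrete dual solution.} Let $\tau$ be a minimizer and set
\[
e_i:=A_{j_i}^{-1}\tau_{l_i}(x_i)-\nabla y^d,\qquad
L_i\sigma:=\sigma_{l_i}(x_i)\cdot e_i+\int_0^{t_i}\dvg\sigma|_{T_i}\,ds,
\quad\sigma\in\Q^h ,
\]
with the data evaluated at $x_{T_i}$. The derivative of $G_i(v,\cdot)$ at $\tau$ is
$2L_i$, and $G_i(v,\tau)\le F_v(x_{T_i},t_i,e_i)+2L_i\tau$. The optimality
condition provides weights $\theta_i\ge0$, which vanish unless $G_i$ is maximal on
its element, such that
\begin{equation}\label{eq:dual}
\sum_{i:\,T_i=T}\theta_i=|T|,\qquad
\sum_i\theta_iL_i\sigma=0,\quad\forall\sigma\in\Q^h .
\end{equation}
Consequently,
\begin{equation}\label{eq:V}
0\le V\le\sum_i\theta_iF_v(x_{T_i},t_i,e_i),\qquad
\sum_i\theta_i|e_i|^2\le C ,
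\end{equation}
where the last bound follows from the first two and (\ref{eq:adm}).

\emph{Step 3: smoothing.} Let $r:=h^{1/2}$ and
$\omega:=\{x\mid{\rm dist}(x,\Omega)<r\}$. Let $\varphi$ be the standard radial
mollifier on $\R^{d+1}$, supported in the ball of radius $r$. Its square root has
the Lipschitz constant $Cr^{-(d+3)/2}$. For $z=(x,s)$, define
\[
k_i(z):=\frac1{|T_i|}\int_{T_i}\varphi(x-x',s-t_i)\,dx',\qquad
k_{\rm ext}(z):=\int_{\R^d\setminus\Omega}\varphi(x-x',s)\,dx',
\]
and
\[
m:=k_{\rm ext}+\sum_i\theta_ik_i,\qquad mg:=\sum_i\theta_ik_ie_i,\qquad
m_0(s):=\int_{\R^d}\varphi(x',s)\,dx' .
\]
By (\ref{eq:dual}), $m(x,\cdot)$ is a probability density on $I$. By (\ref{eq:V}),
$\Gamma\le C$. Direct integration gives
\begin{equation}\label{eq:P}
P(z)-P_0(s)=\sum_i\frac{\theta_i}{|T_i|}\int_{T_i}\int_0^{t_i}
\varphi(x-x',s-t)\,dt\,dx' .
\end{equation}
This function is smooth and vanishes for $x\notin\omega$.

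To estimate $\eta$, let $\Pi$ be the Raviart--Thomas interpolation operator. It
reproduces constants, it is bounded in the maximum norm on each element, and
$\dvg\Pi\sigma$ is the elementwise mean of $\dvg\sigma$. Fix $z$ and a unit vector
$\mathbf n$, and define $\sigma\in\Q^h$ by
\[
\sigma_l:=\Pi\Big(\frac{\mathbf n}{|I_l|}\int_{I_l}\varphi(x-\cdot\,,s-t)\,dt\Big).
\]
By (\ref{eq:P}) and (\ref{eq:dual}),
\[
\mathbf n\cdot\nabla_xP(z)
=-\sum_i\theta_i\int_0^{t_i}\dvg\sigma|_{T_i}\,dt
=\sum_i\theta_i\,\sigma_{l_i}(x_i)\cdot e_i .
\]
On the prism $T_i\times I_{l_i}$, the oscillation of $\sqrt{\varphi(z-\cdot)}$ is
at most $C\gamma_i(z)$, where
\[
\gamma_i(z):=r^{(1-d)/2}\,\mathbf 1_{\{|z-z_i|\le3r\}},
\]
and its minimum is at most $\sqrt{k_i(z)}$. Thus, the oscillation of
$\varphi(z-\cdot)$ on the prism is at most $C(\sqrt{k_i}+\gamma_i)\gamma_i$. By the
properties of $\Pi$, the same bound holds for
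$|\sigma_{l_i}(x_i)-k_i\mathbf n|$. Since $\mathbf n$ is arbitrary, the
Cauchy--Schwarz inequality yields
\[
|\nabla_xP-mg|^2\le C\Big(m+\sum_i\theta_i\gamma_i^2\Big)
\sum_i\theta_i|e_i|^2\gamma_i^2 .
\]
The elements with $\gamma_i(z)\ne0$ lie in a ball of radius $4r$, whence
$\sum_i\theta_i\gamma_i^2\le Cr$. Moreover, $\int\gamma_i^2\,dz\le Cr^2$. By
(\ref{eq:V}), $\eta\le Cr$, and Lemma \ref{le:slice} gives
\begin{equation}\label{eq:s3}
\int_\omega\int_I\hat F_v(x,s,g)\,m\,ds\,dx\le\Sigma(F_v,\omega)+Cr .
\end{equation}

\emph{Step 4: the left side of (\ref{eq:s3}).} By Jensen's inequality,
\[
\hat F_0(x,s,g)\,m\ge k_{\rm ext}F_0(x,s,0)+\sum_i\theta_ik_iF_0(x,s,e_i).
\]
The integral of the first term on the right is at least $-Cr$, because $|s|\le r$
on the support of $k_{\rm ext}$. Each $k_i$ is a probability density on
$\omega\times I$, supported within the distance $2r$ of $(x_{T_i},t_i)$. By
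(\ref{eq:adm}), (\ref{eq:lipx}), and (\ref{eq:V}), the integral of the sum is at
least $\sum_i\theta_iF_0(x_{T_i},t_i,e_i)-Cr$.

For the control term, let $\bar t:=|T|^{-1}\sum_{i:\,T_i=T}\theta_it_i$ on $T$ and
$\bar t:=0$ outside $\Omega$. Then $\int_Is\,m\,ds$ is a mollification of $\bar t$
with radius $r$. For a smooth field $\sigma$ on $\R^d$, relation (\ref{eq:dual})
with the $t$-independent flux $\Pi\sigma$ gives
\[
\int_{\R^d}\bar t\,\dvg\sigma\,dx=-\sum_i\theta_i\,\Pi\sigma|_{T_i}(x_i)\cdot e_i
\le C\|\sigma\|_{L^\infty}.
\]
Thus, the total variation of $\bar t$ is at most $C$, and the mollification changes
$\bar t$ by at most $Cr$ in $L^1$. Since
$\sum_i\theta_it_iv|_{T_i}=(v,\bar t\,)$, it follows from (\ref{eq:V}) that the
left side of (\ref{eq:s3}) is at least $V-Cr$.

\emph{Step 5: the right side of (\ref{eq:s3}).} Place the origin inside $\Omega$.
By convexity, $\omega\subset\lambda\Omega$ with $\lambda=1+Cr$. In
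$\Sigma(F_v,\omega)$ it suffices to consider functions $w$ with a non-negative
integral, and these satisfy $\|w\|_{H^1}\le C$. The function
$\tilde w(x):=w(\lambda x)/\lambda$ belongs to $\Ho$, and $\|\tilde w-w\|\le Cr$.
A change of variables in the integral of $F_0$, (\ref{eq:adm}), and
(\ref{eq:lipx}) give
\[
\int_\omega F_v(x,w,\nabla w)\,dx
\le\int_\Omega F_v(x,\tilde w,\nabla\tilde w)\,dx+Cr\le\Psi(v)+Cr .
\]
Hence $V\le\Psi(v)+Cr$, which proves (\ref{eq:rate}).

Finally, let $\bar u\in\Uad^h$ be the elementwise mean of $u$. Then
$\|u-\bar u\|_{H^{-1}}\le Ch$ and $\|\bar u-u^d\|\le\|u-u^d\|+Ch$. By
(\ref{eq:state}), $\sqrt\Psi$ is Lipschitz w.r.t.\ the $H^{-1}$-norm with a
constant $C$. Thus, $J(\bar u)\le J(u)+Ch$, and the last claim follows from
(\ref{eq:rate}).
\end{proof}

Theorem \ref{th:rate} leads to Algorithm \ref{alg:main}, where $C\ge1$ is the
constant of that theorem. No state equation is solved in it.

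\begin{algorithm}[tb]
\caption{Worst-case optimal control with guaranteed bounds}
\label{alg:main}
\begin{algorithmic}
\STATE {\bf input:} data satisfying (L), tolerance $\varepsilon\in(0,1]$
\STATE generate a quasi-uniform mesh of size $h=(\varepsilon/4C)^2$
\STATE find $(v_h,\tau_h)\in\Uad^h\times\Q^h$ with
$J_h(v_h,\tau_h)\le\min J_h+\varepsilon/2$
\STATE $J_+=J_h(v_h,\tau_h)+Ch$
\STATE $J_-=J_h(v_h,\tau_h)-Ch^{1/2}-\varepsilon/2$
\STATE {\bf output:} $v_h$, $J_-$, $J_+$
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{th:poly}
Assume (L) and let $\Omega$ be fixed. The output of Algorithm \ref{alg:main}
satisfies
\[
J_-\le J(u)\le J(v_h)\le J_+\le J_-+\varepsilon .
\]
It can be computed with a number of arithmetic operations and point evaluations of
the data that is polynomial in $S$, $N$, and $1/\varepsilon$.
\end{Theorem}
\begin{proof}
The inequalities follow from Theorem \ref{th:rate}. There are at most $Ch^{-d-1}$
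unknowns and $CNh^{-d-1}$ functions $G_i$. Let $\tau$ minimize $J_h(v,\cdot)$, and
let $\tau_T$ be the maximum of $|\tau|$ on $T\times[-M,M]$. By the inverse
inequality,
\[
\sum_T|T|\big(C^{-1}\tau_T^2-Ch^{-1}\tau_T-C\big)\le J_h(v,\tau)\le J_h(v,0)\le C ,
\]
so that $\tau_T\le Ch^{-1-d/2}$. The minimization can therefore be restricted to a
box. Its diameter $R$ and the Lipschitz constant $\Lambda$ of $J_h$ on it are
polynomial in $S$ and $1/h$. The projected subgradient method reaches the accuracy
$\varepsilon/2$ in $O(R^2\Lambda^2\varepsilon^{-2})$ steps
\cite[Sect.~3.2]{Nesterov2004}.
\end{proof}

The subgradient method tolerates rounding errors of inverse polynomial size. Thus,
for piecewise polynomial data with rational coefficients, the running time is also
polynomial in the usual bit model.

\subsection{Complexity for other norms}
\label{se:hard}

The energy norm was used in (\ref{eq:var}) to move the supremum over the scenarios
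under the integral. The last theorem shows that this choice of norm is essential.
Let $D_0:=\frac1N\sum_jD_j$ be the nominal scenario.

\begin{Theorem}\label{th:hard}
Let $\Omega=(0,1)^2$ and $\Uad=\{0\}$. Let $\|\cdot\|_*$ be either the $L^2$-norm
or $\NT\cdot\NT_{D_0}$. Suppose that
\[
\sup_{D\in\mathcal D}\|y_D(0)-y^d\|_*^2
\]
can be computed with absolute error $\varepsilon$, in time polynomial in $S$,
$1/\varepsilon$, and the input length, for all rational piecewise polynomial data
satisfying (L). Then ${\rm P}={\rm NP}$. This holds even if $N=2$, $f$ is known,
$\rho\le S$ is a known constant, and $A=a\,{\rm Id}$ with
$\frac12\le a\le\frac32$.
\end{Theorem}
\begin{proof}
In this proof, $C$ and the constants in $O(\cdot)$ are absolute.

\emph{Step 1: a discrete problem.} It is NP-hard to compute the independence number
of a planar graph of maximum degree three \cite{GareyJohnson1977}. Such a graph can
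be drawn in polynomial time in a grid $\{1,\dots,n\}^2$ of polynomial size, so that
its edges become internally disjoint grid paths \cite{Tamassia1989}. Below, $i$ runs
over the grid points and $k=\{i,i'\}$ over the grid edges used in the drawing. Set
$\sigma_k=-1$ on one edge of each path and $\sigma_k=1$ on the others. Set
$b_i=1-\deg i$ at the original vertices and $b_i=0$ elsewhere. Let
\[
H^*:=\max_{|s_i|\le1}\Big\{\sum_{k=\{i,i'\}}|s_i+\sigma_ks_{i'}|+\sum_ib_is_i\Big\}.
\]
By convexity, the maximum is attained with $s_i=\pm1$, so $H^*$ is an integer. With
optimal interior values, a path of length $l$ from $p$ to $q$ contributes
$2l-2+|s_p-s_q|$. After the substitution $s_p=2x_p-1$, the objective is
$2\sum_px_p-4\sum_{\{p,q\}}x_px_q$ plus a known integer, where the sums run over
the original vertices and edges. Hence, up to that integer, $H^*$ is twice the
independence number.

Let $\eta_k$ be the coordinate unit vector parallel to $k$. Choose
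$\xi_i\in\{-1,1\}^2$ such that
\begin{equation}\label{eq:signs}
(\xi_i\cdot\eta_k)(\xi_{i'}\cdot\eta_k)=\sigma_k,\quad\forall k=\{i,i'\}.
\end{equation}
The first components can be chosen successively along each row, and the second
components along each column.

\emph{Step 2: the data.} An integer $R\ge4$ and rationals
$\epsilon,\delta\in(0,\frac12)$ are fixed later. Consider the equation
$-\dvg(a\nabla y)+y=f$ with zero boundary values on $(0,L)^2$, where $L=2R(n+1)$.
Let $z_i:=2Ri$, and let $z_k$ be the midpoint of $z_i$ and $z_{i'}$. These points
are called sites. Their distance from the boundary is at least $2R$. Moreover,
$|z_k-z_i|=R$ if $i\in k$, and $|z_k-z_i|\ge\sqrt5R$ otherwise.

Let $\chi$ be the tensor product hat function of height one supported in
$[-\epsilon,\epsilon]^2$. The admissible coefficients are
\[
a=1+\delta s,\qquad|s(x)|\le\sum_{\text{sites }z}\chi(x-z).
\]
Let $s_i$ and $s_k$ be the integrals of $\epsilon^{-2}s$ over the small squares
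around the sites. They range independently over $[-1,1]$. Let $\psi$ be a fixed
piecewise polynomial $C^4$ function, supported in $[-1,1]^2$ and equal to one on
$[-\frac12,\frac12]^2$. Put $\Phi(x):=\psi(x)x$ and
\[
y_0:=\sum_i\xi_i\cdot\Phi(x-z_i),\qquad
p_0:=-\sum_k\eta_k\cdot\Phi(x-z_k)-\frac\kappa2\sum_ib_i\,\xi_i\cdot\Phi(x-z_i).
\]
Here $\kappa$ is a rational number with
$|\kappa-\delta\epsilon^2\gamma|\le\delta^2$, where $\gamma:=K_0''(R)/(2\pi)$ and
$K_0$ is the modified Bessel function. The number $\gamma$ is comparable to
$R^{-1/2}e^{-R}$. Finally, let $f:=y_0-\Delta y_0$ and $\ell:=p_0-\Delta p_0$. The
$H^1$-norms of $y_0$ and $p_0$ are $O(n)$.

\emph{Step 3: expansion.} Let $\mathcal P:=-\nabla(1-\Delta)^{-1}{\rm div}$, with
zero boundary values. Its norm in $L^2$ is at most one. The state satisfies
$\nabla y=\nabla y_0-\delta\mathcal P(s\nabla y)$. Thus,
$\|y-y_0\|_{H^1}=O(\delta n)$ and
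\begin{multline}\label{eq:exp}
(\ell,y-y_0)=(p_0,y-y_0)_{H^1}=-\delta(s\nabla y,\nabla p_0)\\
=-\delta(s\nabla y_0,\nabla p_0)
+\delta^2\big(\mathcal P(s\nabla y_0),s\nabla p_0\big)+O(\delta^3n^2).
\end{multline}
Since $|\xi_i|^2=2$, the first term on the last line is
$\delta\kappa\epsilon^2\sum_ib_is_i$. In the second term, the part of $p_0$
containing $\kappa$ contributes $O(\delta^3n^2)$. The remaining part involves only
pairs of distinct sites $z_k$ and $z_i$.

Away from the diagonal, $\mathcal P$ has the kernel
$\nabla_x\nabla_{x'}\mathcal G$, where
\[
\mathcal G(x,x')=\tfrac1{2\pi}K_0(|x-x'|)-\mathcal H(x,x')
\]
is the Green function. If $x$ and $x'$ are within distance two of sites, then
$0\le\mathcal H\le Ce^{-2R}$ by the maximum principle. The function $\mathcal H$
solves the homogeneous equation in each variable, so its mixed derivatives on the
small squares are also $O(e^{-2R})$. The second and third derivatives of $K_0(|x|)$
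are $O(|x|^{-1/2}e^{-|x|})$ for $|x|\ge1$. Consequently, for $x$ and $x'$ in the
small squares around $z_k$ and $z_i$,
\[
-\eta_k\cdot\nabla_x\nabla_{x'}\mathcal G\,\xi_i=
\begin{cases}
\gamma\,\xi_i\cdot\eta_k+O(\gamma\epsilon+e^{-2R}),&i\in k,\\
O(e^{-2R}),&i\notin k .
\end{cases}
\]
With $\mu:=\delta^2\epsilon^4\gamma$, relation (\ref{eq:exp}) becomes
\begin{multline*}
\frac{(\ell,y-y_0)}\mu
=\sum_{k=\{i,i'\}}s_k\,(s_i\xi_i+s_{i'}\xi_{i'})\cdot\eta_k+\sum_ib_is_i\\
+O\Big(n^4\Big(\epsilon+\frac{e^{-2R}}\gamma+\frac\delta{\epsilon^4\gamma}\Big)\Big),
\end{multline*}
uniformly over all admissible coefficients. By (\ref{eq:signs}), the maximum of the
first line on the right is $H^*$. Choose first $R=O(\log n)$, then $\epsilon$, and
then $\delta$, so that the remainder is at most $1/8$. This is possible with
$1/\gamma$, $1/\epsilon$, and $1/\delta$ bounded by polynomials in $n$.

\emph{Step 4: the target.} Let $q:=\ell$ for the $L^2$-norm. Let $q:=p_0$ for the
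nominal energy norm, which here is the $H^1$-norm. With $y^d:=y_0-Tq$,
\[
\|y-y^d\|_*^2=T^2\|q\|_*^2+2T(\ell,y-y_0)+O(\delta^2n^2).
\]
For a sufficiently large integer $T$ of polynomial size,
\[
\Big|\frac{\sup_D\|y_D-y^d\|_*^2-T^2\|q\|_*^2}{2T\mu}-H^*\Big|\le\frac14 .
\]
The number $\|q\|_*^2$ can be computed exactly, and $\mu$ to any inverse polynomial
relative accuracy. Thus, an approximation of the supremum with an inverse
polynomial error determines $H^*$. Rescaling to the unit square gives $\rho=L^2$
and data satisfying (L) with $N=2$ and $S$ polynomial in $n$.
\end{proof}

\begin{Remark}
The convex problem still approximates the hard one. Suppose that, for some
$\delta<1$,
$(1-\delta)\NT\cdot\NT_{D_0}^2\le\NT\cdot\NT_D^2\le(1+\delta)\NT\cdot\NT_{D_0}^2$
for all $D\in\mathcal D$. Then $u$ minimizes the worst-case cost with the nominal
energy norm up to the factor $(1+\delta)/(1-\delta)$.
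\end{Remark}

Lemma \ref{le:slice} uses the ordering of the values of the state, so systems such
as linear elasticity are not covered. It is not claimed that the exponent $1/2$ in
Theorem \ref{th:rate} is optimal. Numerical tests, and the adaptive choice of the
mesh in the variables $x$ and $t$, remain topics for further work.

\end{document}
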